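\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mbar}{\bar{M}}
\newcommand{\Yd}{\mathbf{Y}^{(d)}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{A Sharp Mixing Threshold for Influence Dynamics with Opinion-Dependent Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the influence model of Bagewadi and Chatterjee, each node averages the opinions expressed by its neighbors and then expresses a random number of binary opinions, at a rate that depends on its hidden state. The mean opinions follow a linear contraction in which the rates do not appear. We ask whether the rates can nevertheless keep the network away from equilibrium, and we find exactly when they can. Let $\alpha<1$ bound the openness of the nodes and let $L$ be the Lipschitz constant of the rates. The worst mixing time over networks with $n$ nodes is $\Theta(\log n)$ if $\alpha L<4$, $\Theta(n^{1/3})$ if $\alpha L=4$, and $e^{\Theta(n)}$ if $\alpha L>4$. Neither the size of the rates nor the length of the memory affects the threshold. The same point is a computational threshold: the stationary variance of a node can be approximated in randomized polynomial time if $\alpha L\le4$, and is PSPACE-hard to approximate otherwise. We also obtain the second eigenvalue exactly for $L\le4$, and extend the logarithmic sample guarantee for greedy graph learning to the whole region $\alpha L\le4$.
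\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{I}{nference} from one trajectory of a networked Markov process usually relies on the process forgetting its initial state. This paper determines when that happens quickly for the process with memory introduced by Bagewadi and Chatterjee \cite{BC}.

Each node $v$ of a directed graph holds a hidden opinion $X_v(t)\in[0,1]$ and publishes $M_v(t)$ independent Bernoulli$(X_v(t))$ bits. Its next hidden opinion gives weight $\alpha_v$, its openness, to an average of the recent fractions of ones published by its neighbors. The count $M_v(t)$ is one more than a truncated Poisson variable with rate $\mu_v(X_v(t))$.

A published fraction is an unbiased estimate of the hidden opinion, however many bits it is based on. Hence the mean opinions converge geometrically, and the rate functions have no effect on them. Our question is whether a network can still store information for a long time in \emph{how much its nodes speak}. It arises in at least two settings.

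{\bf Social networks:} Lasting dependence on history is usually explained by a nonlinear response to other people's opinions, such as following the majority. Here every agent responds linearly and reports without bias. Any lasting dependence must come from the feedback between opinion and activity.

{\bf Learning the influence graph:} The algorithm of \cite{BC} is analyzed through stationary conditional entropies, which are estimated by time averages. For memory one and common openness $\alpha$, its guarantee requires $2(\bar\mu+L)\alpha<1$, where $\bar\mu$ is the largest rate and $L$ is the Lipschitz constant of the rate functions. Since the means always contract, one might suspect that no condition is needed for fast convergence. We show that one is needed, and we identify it.

\subsection{Main Contribution}
We prove that the worst-case mixing time is logarithmic in the number $n$ of nodes for $\alpha L<4$, of order $n^{1/3}$ for $\alpha L=4$, and exponential for $\alpha L>4$. The upper bounds allow arbitrary degrees and arbitrarily large rates. The exponential lower bound holds with bounded degrees and arbitrarily small rates. Above the threshold, approximating the stationary variance of one node is PSPACE-hard, although the stationary means solve a linear system.

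The constant $4$ comes from an exact computation of how one additional bit moves the law of a published fraction in Wasserstein distance. The matching construction carries information in \emph{ties}, which are published fractions equal to $1/2$. With a periodic rate function, a tie produces about $\alpha L/4$ new ties, and this amplification suffices for reliable computation. At the threshold we combine a cancellation inequality with a comparison to critical branching.

\subsection{Organization}
Sec.~\ref{sec:literature} reviews earlier work and Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:structures} develops the coupling and the tie mechanism. The results are stated in Sec.~\ref{sec:results} and proved in Sec.~\ref{sec:proofs}. Sec.~\ref{sec:conclusion} concludes.

\section{Related Literature}
\label{sec:literature}
We know of no earlier slow-mixing result or sharp threshold for this model. The neighboring work falls into two groups.

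\subsection{Models and Applications}
Linear averaging is a common basis for inferring influence from opinion data; see, e.g., \cite{Ravazzi}. Li and Porter \cite{LiPorter} study unequal activity levels in a bounded-confidence model. Penafiel and Laxa \cite{Laxa} prove metastability on a complete network whose actors express opinions according to accumulated social pressure. In these last two models the response to other opinions is itself nonlinear.

\subsection{Analytical Guarantees}
The sample complexity in \cite{Chatterjee} for learning the causal graph of a Markov chain depends on its mixing time. Katselis, Beck and Srikant \cite{bar} prove $O(\log n)$ mixing for Bernoulli autoregressive processes, where each node emits exactly one bit per step.

Several of our tools are classical. Coordinatewise Wasserstein contraction is due to Vasershtein \cite{Vas} and Dobrushin \cite{Dob}. Bordewich and Dyer \cite{BD} obtain polynomial mixing bounds at the boundary of path coupling. A three-regime picture is known for the mean-field Ising model \cite{LLP}, and a matching computational transition for the hard-core model \cite{Weitz,Sly}. Once noisy gates have been built from ties, we correct their errors by the majority votes of von Neumann \cite{vN} and by expander wiring in the manner of Pippenger \cite{Pip}. Restarting a space-bounded machine so that its answer shows in a stationary law is an idea found in \cite{BRS}; see also \cite{BBM}.

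The closest work is \cite{BC}. It adapts the RecGreedy algorithm of \cite{Ray} to the present model, and analyzes it by coupling the counts and the bits separately. The sequel \cite{SC} treats random resets under the same sufficient condition. We couple the published fractions directly, which removes $\bar\mu$ from the condition and gives the optimal constant in front of $L$.

\section{Model}
\label{sec:model}
Fix a memory $d\ge1$ and a cap $\Mbar\ge1$. Let $G=(V,E)$ be a directed graph with $|V|=n$, and let $\mathcal N_v$ be the set of in-neighbors of $v$ other than $v$. Given the hidden opinions at time $t$, the nodes independently draw
\[
M_v(t)\sim 1+\min\{\text{Poisson}(\mu_v(X_v(t))),\Mbar\},\qquad N_v(t)\sim\text{Binomial}(M_v(t),X_v(t)),
\]
and publish $Y_v(t)=N_v(t)/M_v(t)$. The update is
\begin{equation}
\label{eq:model}
X_v(t+1)=(1-\alpha_v)\big((1-\beta)Z_v(t+1)+\beta l_v\big)+\alpha_v\sum_{u}\sum_{r=0}^{d-1}a^{(r)}_{uv}Y_u(t-r).
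\end{equation}
Here $\alpha_v,\beta\in(0,1)$ and $l_v\in[0,1]$. The weights are nonnegative, vanish for $u\notin\mathcal N_v\cup\{v\}$, and satisfy $\sum_{u,r}a^{(r)}_{uv}=1$. The fluctuations $Z_v(t)\in[0,1]$ are independent, and their laws do not depend on $t$. A choice of all these parameters is a \emph{network}. Throughout, $\alpha_v\le\alpha<1$ and each $\mu_v:[0,1]\to[0,\infty)$ is $L$-Lipschitz. We write
\[
\kappa=\alpha L,\quad g=\max\{1,L/4\},\quad x_0=\frac{1-\alpha}2,\quad c_0=\frac{1-\alpha}{15},\quad b=\frac1{(\Mbar+1)^{2}}.
\]
Note that $\alpha g<1$ if and only if $\kappa<4$. Let $\chi$ be the set of fractions in $[0,1]$ with denominator at most $\Mbar+1$. Distinct elements of $\chi$ differ by at least $b$.

The process $\Yd(t)=(Y_v(t-r))_{v\in V,\,0\le r<d}$ is a Markov chain on $\chi^{nd}$. For each $v$, the term $(1-\beta)Z_v+\beta l_v$ lies in one of $[0,\frac12]$ and $[\frac12,1]$ with probability at least $\frac12$. So there is a value in $\{0,1\}$ that $v$ publishes with probability at least $\frac12x_0^{\Mbar+1}$, whatever the past. A fixed state is therefore reached from anywhere in $d$ steps with probability $e^{-O(n)}$. By Doeblin's argument, the chain has a unique stationary law $\pi$ and mixes in time $e^{O(n)}$.

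Let $\dist(t)$ be the total variation distance between the law of $\Yd(t)$ and $\pi$, maximized over initial states. It is nonincreasing. The mixing time is the first $t$ with $\dist(t)\le1/4$.

\medskip
\noindent\textbf{The mixing problem:} Determine the order of $t^*(n)$, the supremum of the mixing time over all networks on $n$ nodes, for fixed $\alpha,L,d,\Mbar$. Implied constants may depend on these four parameters.

\section{Useful Mathematical Structures}
\label{sec:structures}
Let $K(x,\mu)$ be the law of the fraction published by a node with hidden opinion $x$ and rate $\mu$. Its mean is $x$. For two laws on $[0,1]$, let $W(\nu,\nu')=\int_0^1|\nu((y,1])-\nu'((y,1])|\,dy$. If $Y$ and $Y'$ are obtained by applying the two quantile functions to one uniform variable, then $\E|Y-Y'|=W(\nu,\nu')$.

\begin{lemma}
\label{lem:W}
Let $|\mu-\mu'|\le L|x-x'|$ and $W=W(K(x,\mu),K(x',\mu'))$. Then $W\le g|x-x'|$. If $\kappa=4$ and $|x-x'|\le\alpha s$ with $s\le1$, then $W\le s-2c_0s^2$.
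\end{lemma}

\begin{proof}
Assume $x<x'$. Join $(x,\mu)$ to $(x',\mu')$ by a straight segment $(z,\mu_z)$, with slope $\ell\in[-L,L]$. Put $F_m(y)=\prob(\text{Binomial}(m,z)>my)$ and $F=\E F_M$, where $M$ is the count at rate $\mu_z$. Differentiating the Poisson weights gives
\begin{equation}
\label{eq:deriv}
\frac{dF}{dz}=\E\big[\partial_zF_M+\ell\,\mathbf 1\{M\le\Mbar\}(F_{M+1}-F_M)\big].
\end{equation}
Fix $m$ and $1\le i\le m$, and let $w_i=\prob(\text{Binomial}(m-1,z)=i-1)$. For $y\in(\frac{i-1}m,\frac im)$ we have $\partial_zF_m=mw_i$. The point $\frac i{m+1}$ divides this interval into a left part of length $\frac{m+1-i}{m(m+1)}$ and a right part of length $\frac i{m(m+1)}$. Conditioning on the last bit,
\[
F_{m+1}-F_m=
\begin{cases}
z\,\prob(\text{Binomial}(m,z)=i-1)=z(1-z)\,\dfrac{mw_i}{m+1-i}&\text{on the left part},\\[2mm]
-(1-z)\,\prob(\text{Binomial}(m,z)=i)=-z(1-z)\,\dfrac{mw_i}{i}&\text{on the right part}.
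\end{cases}
\]
Put $\vartheta=\ell z(1-z)$, so that $|\vartheta|\le|\ell|/4$. Since $\sum_iw_i=1$,
\[
\int_0^1|\partial_zF_m+\ell(F_{m+1}-F_m)|\,dy=\sum_{i=1}^mw_i\,\frac{|m+1-i+\vartheta|+|i-\vartheta|}{m+1}\le1+\frac{2(|\vartheta|-1)_+}{m+1}.
\]
Also $\E\frac2{M+1}\le\phi(\mu_z)$, where $\phi(u)=1-\frac13(1-e^{-u})$. Hence \eqref{eq:deriv} yields
\[
W\le\int_x^{x'}\big[1+(|\ell|/4-1)_+\,\phi(\mu_z)\big]\,dz .
\]
The first claim follows from $\phi\le1$.

If $L=4/\alpha$, then $(|\ell|/4-1)_+\le\frac{1-\alpha}4|\ell|$. The function $\phi$ is positive and decreasing, $|\mu-\mu'|\le4s$, and $\phi(u)\le1-u/15$ on $[0,4]$. Therefore
\[
W\le\alpha s+\frac{1-\alpha}4\int_0^{4s}\phi(u)\,du\le s-2c_0s^2 .\qedhere
\]
\end{proof}

Run two copies of the chain from arbitrary states. Use the same $Z_v(t)$ in both, and couple the two published fractions of each node by quantiles. Let $\F_t$ be the history up to time $t$, and put
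\[
D_v(t)=Y_v(t)-Y'_v(t),\qquad S_v(t)=\sum_{u,r}a^{(r)}_{uv}D_u(t-r).
\]
Then $|D_v(t)|\in\{0\}\cup[b,1]$ and $X_v(t+1)-X_v'(t+1)=\alpha_vS_v(t)$. Given $\F_t$, the variables $D_v(t+1)$ are independent, and
\begin{align}
\big|\E[D_v(t+1)\mid\F_t]\big|&\le\alpha|S_v(t)|,\label{eq:mean}\\
\E[|D_v(t+1)|\mid\F_t]&\le g\alpha_v|S_v(t)|,\label{eq:contract}\\
\E[|D_v(t+1)|\mid\F_t]&\le|S_v(t)|-2c_0S_v(t)^2\quad\text{if }\kappa=4.\label{eq:crit}
\end{align}
At the threshold we use $\Gamma(s)=|s|-c_0s^2$. This function is increasing and concave on $[0,1]$. It is therefore subadditive: $\Gamma(\sum_is_i)\le\sum_i\Gamma(s_i)$ whenever $\sum_i|s_i|\le1$.

We now describe the mechanism behind the lower bounds. A node is \emph{pure} at time $t$ if $Y_v(t)\in\{0,1\}$, and \emph{impure} otherwise. It is a \emph{tie} if $Y_v(t)=1/2$. An impure node has an extra bit that differs from its first bit, and exactly two unequal bits give a tie. Thus, under $K(x,\mu)$,
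\begin{equation}
\label{eq:tie}
2x(1-x)\,\mu e^{-\mu}\le\prob(\text{tie})\le\prob(\text{impure})\le\mu/2 .
\end{equation}
Call a node \emph{ideal} if $\alpha_v=\alpha$, $l_v=1/2$, $Z_v\equiv1/2$, and all its weights have $r=0$. Its hidden opinion is $x_0$ plus $\alpha$ times the average of its inputs, and lies in $[x_0,1-x_0]$. A \emph{relay} is an ideal node with $k$ inputs of weight $1/k$ and rate function
\[
\mu(x)=\frac\kappa k\left\|\frac{k(x-x_0)}\alpha\right\|,
\]
where $\|\cdot\|$ is the distance to the nearest integer. This function is $L$-Lipschitz. On inputs $y_1,\dots,y_k$ the rate is $\frac\kappa k\|\sum_iy_i\|\le\frac\kappa{2k}$. It is zero if all inputs are pure, and it is $\frac\kappa{2k}$ if one input is a tie and the rest are pure. So a lone tie read by $k$ relays with opinions near $1/2$ produces about $\kappa/4$ ties.

\begin{lemma}
\label{lem:amp}
Let $\kappa>4$. For every sufficiently large $k$ there is $p_*>0$ with the following property. Take a complete $k$-ary tree whose inner nodes are relays reading their children. Let the leaves be i.i.d.\ with law $K(x,\mu)$, where $x\in[x_0,1-x_0]$ and $0<\mu\le\frac\kappa{2k}$. Then the probability $p_j$ that a node of height $j$ is a tie, $j$ steps later, is at least $p_*$ for all sufficiently large $j$.
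\end{lemma}

The required height depends on $x$ and $\mu$, but $p_*$ does not.

\begin{proof}
Choose $k\ge\kappa$ so large that
\[
\theta:=\frac\kappa4\,e^{-\kappa/(2k)}\Big(1-\frac1k-\frac{\kappa^2}{k^2}\Big)>1 .
\]
Let $q_j$ be the probability of being impure at height $j$. By \eqref{eq:tie}, $q_j\le\frac\kappa{4k}$ and $q_j\le ep_j/(1-\alpha^2)$. By induction, every $p_j$ is positive.

The mean value at height $j$ is within $\alpha^j/2$ of $1/2$. It is also within $q_j$ of $b_j:=\prob(Y=1\mid\text{pure})$. Hence $|2b_j-1|\le\kappa/k$ for large $j$.

The children of a node of height $j+1$ are independent. Condition on one given child being a tie and the others being pure. The others are then i.i.d.\ Bernoulli$(b_j)$, so
\[
\E[4X(1-X)]=1-\E(2X-1)^2\ge1-1/k-\kappa^2/k^2 .
\]
By \eqref{eq:tie}, for large $j$,
\[
p_{j+1}\ge kp_j(1-q_j)^{k-1}\cdot\frac\theta k\ge\theta p_je^{-2kq_j}.
\]
Now $2kq_j\le\min\{\kappa/2,Cp_j\}$ with $C=2ke/(1-\alpha^2)$. Define $p'>0$ by $e^{Cp'}=\sqrt\theta$, and put $p_*=p'e^{-\kappa/2}$. Considering the cases $p_j\le p'$ and $p_j>p'$ gives $p_{j+1}\ge\min\{\sqrt\theta\,p_j,\,p_*\}$, which proves the lemma.
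\end{proof}

\section{The Threshold}
\label{sec:results}
The exponential lower bound does not rely on absorbing states or on the absence of private noise. To express this, call a network \emph{$\mu_0$-regular} if every node has $\alpha_v=\alpha$, $l_v=1/2$, $Z_v\sim\text{Bernoulli}(1/2)$, a positive self-weight, and a rate function with values in $(0,\mu_0]$. By \eqref{eq:model}, all stationary means of such a network equal $1/2$.

\begin{theorem}
\label{thm:main}
For all $d,\Mbar\ge1$, $\alpha\in(0,1)$ and $L\ge0$,
\[
t^*(n)=\begin{cases}\Theta(\log n)&\text{if }\alpha L<4,\\ \Theta(n^{1/3})&\text{if }\alpha L=4,\\ e^{\Theta(n)}&\text{if }\alpha L>4.\end{cases}
\]
Moreover:
\begin{enumerate}
\item[(a)] If $\alpha L<4$, every network satisfies $\dist(t)\le nd(\Mbar+1)^2(\alpha g)^{\lfloor t/d\rfloor}$.
\item[(b)] If $\alpha L=4$, networks of bounded in-degree mix in time $O(\log n)$.
\item[(c)] If $\alpha L>4$, then for every $\mu_0>0$ there are $\mu_0$-regular networks with bounded in-degree and out-degree whose mixing time is $e^{\Omega(n)}$. The constants here may also depend on $\mu_0$.
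\end{enumerate}
\end{theorem}

Let $\tilde A(r)$ be the matrix with entries $[\tilde A(r)]_{vu}=\alpha_va^{(r)}_{uv}$. Let $C_s$ be the $nd\times nd$ companion matrix of the recursion $y(t+1)=s\sum_r\tilde A(r)y(t-r)$, and let $\rho$ denote spectral radius. Let $|\lambda^*|$ be the largest modulus of an eigenvalue of the transition matrix other than $1$.

\begin{theorem}
\label{thm:eig}
Every network satisfies $\rho(C_1)\le|\lambda^*|\le\rho(C_g)$. In particular, $|\lambda^*|=\rho(C_1)$ if $L\le4$.
\end{theorem}

For example, the simulations in \cite{SC} use $\mu_v(x)=0.4x$ and $\alpha_v=0.8$. Then $2(\bar\mu+L)\alpha=1.28$, so the earlier condition fails. For this chain without resets, Theorem~\ref{thm:eig} gives $|\lambda^*|=0.8$ on every graph.

The theorem also shows that the bound of \cite{BC}, which for $d=1$ reads $|\lambda^*|\le2(\bar\mu+L)\rho(\tilde A(0))$, cannot hold as printed when $\bar\mu+L$ is small. Its proof bounds $\E M_v$ by $\bar\mu$ where $\bar\mu+1$ is needed. We do not use that bound.

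For the next theorem, the input is a node $v$ of a network with rational parameters, rational piecewise linear rate functions, and $Z_u\sim\text{Bernoulli}(1/2)$.

\begin{theorem}
\label{thm:hard}
Fix $d,\Mbar$ and rational $\alpha,L$. If $\alpha L\le4$, a randomized algorithm approximates $\mathrm{Var}_\pi(Y_v)$ to additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$. If $\alpha L>4$, there is a constant $\epsilon_0>0$ such that approximation to additive error $\epsilon_0$ is PSPACE-hard, even for $1$-regular networks of bounded in-degree.
\end{theorem}

Finally we return to learning. Write $H(v_+|v,Q)$ for the stationary entropy of $Y_v(t+1)$ given the last $d$ values of the nodes in $Q\cup\{v\}$. The analysis in \cite{BC} uses the gap
\begin{equation}
\label{eq:gap}
H(v_+|v,Q)-H(v_+|v,Q,u)>\epsilon\quad\text{for all }v,\ Q\text{ and }u\in\mathcal N_v\setminus Q .
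\end{equation}

\begin{corollary}
\label{cor:learn}
Suppose $\alpha L\le4$ and \eqref{eq:gap} holds. From any initial state, the algorithm RecGreedy$(\epsilon)$ of \cite{BC} recovers $G$ with probability at least $1-\gamma$ from $T\ge C\log(2n/\gamma)$ steps, where $C$ depends only on $\alpha,L,d,\Mbar,\epsilon$.
\end{corollary}

\section{Proofs}
\label{sec:proofs}
We state three lemmas, deduce the results from them, and prove the lemmas in Sec.~\ref{sec:detailed}. The first two concern the threshold itself.

\begin{lemma}
\label{lem:critup}
Let $\kappa=4$. Uniformly over networks and initial states, the coupling satisfies
\[
\max_v\E|D_v(t)|=O(t^{-2}),\qquad\text{and moreover}\qquad\dist(t)=O(nt^{-3}).
\]
\end{lemma}

\begin{lemma}
\label{lem:critlow}
Let $\kappa=4$ and let $k\ge3$ be odd. Some network on $k^3$ nodes has $\dist(t)>1/2$ for all $t\le(1-\alpha^2)k/32$.
\end{lemma}

The third lemma turns amplification into computation. A \emph{Boolean system} of fan-in $q$ consists of cells $c$, each with a Boolean function $f_c$ of the bits of between $1$ and $q$ cells.

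\begin{lemma}
\label{lem:sim}
Let $\kappa>4$ and $\mu_0>0$. There is $p_*\in(0,1]$ such that, for all $q$ and $\eta\in(0,1)$, there are integers $n_0,\Delta$ with the following property. Every Boolean system of fan-in $q$ is represented by a $\mu_0$-regular network with $n_0$ nodes per cell, some of which are called the roots of the cell. Put $\xi_c(t)=1$ if some root of $c$ is impure at time $t$, and $\xi_c(t)=0$ otherwise. Given the history up to time $t$:
\begin{enumerate}
\item[(i)] the bits $\xi_c(t+\Delta)$ are independent, and each differs from $f_c(\xi(t))$ with probability at most $\eta$;
\item[(ii)] if $f_c(\xi(t))=1$, each root of $c$ is a tie at time $t+\Delta$ with probability at least $p_*-\eta$.
\end{enumerate}
The in-degrees are bounded independently of the system. So are the out-degrees, if each cell is read by at most $q$ cells. For rational $\alpha,L$, the network has the form required in Theorem~\ref{thm:hard} and is computable in polynomial time.
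\end{lemma}

We call $\Delta$ steps a \emph{round}, and a discrepancy in (i) a \emph{fault}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding nodes that read only themselves cannot decrease $\dist(t)$. So examples may be padded to exactly $n$ nodes.

\emph{Case $\kappa<4$.} By \eqref{eq:contract} and induction,
\begin{equation}
\label{eq:local}
\max_v\E|D_v(t)|\le(\alpha g)^{\lceil t/d\rceil}\qquad(t\ge1-d).
\end{equation}
Since $\prob(D_v\ne0)\le\E|D_v|/b$, a union bound over the $nd$ coordinates gives (a).

For the lower bound, take $n$ ideal nodes with rate zero that read only themselves. Started from all ones, the $Y_v(t)$ are i.i.d.\ Bernoulli$((1+\alpha^t)/2)$. Under $\pi$ they are independent fair bits. Chebyshev's inequality for their average gives $\dist(t)\ge7/8$ while $\alpha^t\ge8/\sqrt n$.

\emph{Case $\kappa=4$.} Lemmas~\ref{lem:critup} and~\ref{lem:critlow} give $t^*(n)=\Theta(n^{1/3})$. For (b), \eqref{eq:crit} and subadditivity give
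\[
\E[|D_v(t+1)|\mid\F_t]\le\Gamma(S_v(t))\le\sum_{u,r}a^{(r)}_{uv}\big(1-c_0b\,a^{(r)}_{uv}\big)|D_u(t-r)| .
\]
If each node has at most $k$ nonzero weights, their squares sum to at least $1/k$. So \eqref{eq:local} holds with $1-c_0b/k$ in place of $\alpha g$.

\emph{Case $\kappa>4$.} The upper bound was shown in Sec.~\ref{sec:model}. By Friedman's theorem \cite{Fri}, for every large $m$ there is a $256$-regular multigraph on $m$ vertices whose nontrivial adjacency eigenvalues have modulus at most $32$, because $2\sqrt{255}<32$. Let $P$ be its random walk matrix. Make each vertex a cell that takes the majority of its neighbors, counted with multiplicity and with even splits resolved arbitrarily. Apply Lemma~\ref{lem:sim} with $q=256$ and $\eta=1/16$, and take $m=\lfloor n/n_0\rfloor$.

Fix $\sigma\in\{0,1\}$. Suppose that the set $S$ of cells with $\xi_c\ne\sigma$ has size at most $m/4$. Then
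\[
\big\|P\mathbf 1_S-\tfrac{|S|}m\mathbf 1\big\|_2^2\le|S|/64 .
\]
A cell with at least half its neighbors in $S$ contributes at least $1/16$ to the left side, so there are at most $m/16$ such cells. By Hoeffding's inequality, the next round has more than $3m/16$ faults with probability at most $e^{-m/32}$. Outside this event, $|S|\le m/4$ again after the round.

Start from a state in which every bit equals $\sigma$. After $\lfloor e^{m/32}/5\rfloor$ rounds, the majority bit is still $\sigma$ with probability at least $4/5$. The laws for $\sigma=0$ and $\sigma=1$ are then at distance at least $3/5$. Hence $\dist\ge3/10$ at that time, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
Let $f$ be an eigenfunction with eigenvalue $\lambda\ne1$. Choose states $y,y'$ with $f(y)\ne f(y')$, and start the coupling from them. The state space is finite, so $f$ is Lipschitz for the $\ell_1$ distance. By \eqref{eq:contract},
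\[
|\lambda|^t|f(y)-f(y')|\le C_f\sum_{v,r}\E|D_v(t-r)|\le C_f\|C_g^{\,t}\mathbf 1\|_1 ,
\]
where the constant $C_f$ does not depend on $t$. Taking $t$-th roots gives $|\lambda|\le\rho(C_g)$.

Let $\bar y$ be the stationary mean of $\Yd$. By \eqref{eq:model}, $\E[\Yd(1)-\bar y\mid\Yd(0)=y]=C_1(y-\bar y)$. If $w$ is a left Perron eigenvector of $C_1$, then $y\mapsto w^{\mathsf T}(y-\bar y)$ is a nonconstant eigenfunction with eigenvalue $\rho(C_1)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\kappa\le4$, and couple the chain with a stationary copy. By \eqref{eq:local} or Lemma~\ref{lem:critup}, the first two moments of $Y_v(t)$ are within $O(t^{-2})$ of their stationary values. It suffices to simulate $O(\epsilon^{-2})$ independent runs of length $O(\epsilon^{-1/2})$.

Let $\kappa>4$. Fix a deterministic polynomial-space machine and an input. Choose a polynomially bounded $h$ such that the machine halts in fewer than $2^h$ steps, and let it then stay in its halting configuration.

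\emph{A self-restarting map.} Consider strings of $s$ bits made of an $h$-bit clock, a configuration and an answer bit. Define a map $F$ as follows. If the clock reads zero, $F$ writes in the answer bit whether the configuration is accepting, and resets the configuration to the initial one. Otherwise it applies the local update rule of the machine. In both cases it increments the clock modulo $2^h$. From every string, the answer bit is correct after $2^{h+1}\le2^s$ iterations and remains so.

\emph{A reliable Boolean system.} Take $p_*$ from Lemma~\ref{lem:sim} with $\mu_0=1$, and set $q=6$ and $\eta=p_*/24$. Represent each of the $s$ bits by a group of $m$ \emph{register} cells, decoded by majority. Here $m=O(s)$ is odd and satisfies $2^sse^{-m/3}\le\eta$.

Majority and each bit of $F$ have fan-in two formulas of logarithmic depth, constructible in polynomial time \cite{Vol}. Hence so does each bit of the map ``decode, then apply $F$''. Pad these formulas to complete binary trees of a common depth $H=O(\log s)$, with $H\ge2$.

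Give each register cell a private tree of cells for its formula, with the register cell at the top. A bottom gate is a cell that reads its two input register cells. A higher gate is a cell that reads three separate copies of each of its two subformulas, and applies the gate to the two majorities. Each tree has at most $6^H$ cells, so the system has polynomial size. Represent it by Lemma~\ref{lem:sim}.

An \emph{epoch} consists of $H$ rounds, and in its $j$-th round we examine the cells of height $j$. Call such a cell \emph{bad} if it has a fault in that round, or if at least two cells in one of its input triples are bad. A cell that is not bad holds the correct value of its subformula on the registers at the start of the epoch.

By (i), the faults are stochastically dominated by independent events of probability $\eta$. Being bad is increasing in the faults, so we may compute with the independent events. Then each cell is bad with probability at most $2\eta$, by induction, because $6(2\eta)^2\le\eta$. Different trees are independent and $2\eta\le1/12$. By Hoeffding's inequality, half of a group is bad with probability at most $e^{-m/3}$. Thus, from \emph{any} state, an epoch applies $F$ to the decoded string except with probability $se^{-m/3}$.

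\emph{Reading the answer.} Start from $\pi$ and run $2^s+1$ epochs, so that the final law is again $\pi$. Let $v$ be a root of a register cell $c$ of the answer bit. The first $2^s$ epochs all succeed except with probability $\eta$. In the last epoch, both input triples of $c$ have correct majorities except with probability $\eta$.

By (i) and (ii), $\pi(v\text{ is impure})\le3\eta$ if the machine rejects, and $\pi(v\text{ is a tie})\ge p_*-3\eta$ if it accepts. The stationary mean is $1/2$, so $\mathrm{Var}_\pi(Y_v)=\frac14-\E_\pi[Y_v(1-Y_v)]$. This is at least $\frac14-\frac{p_*}{32}$ in the first case and at most $\frac14-\frac{7p_*}{32}$ in the second. Take $\epsilon_0=p_*/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
We use the deterministic part of the analysis in \cite[Lemmas 4 and 5 and the proof of Theorem 1]{BC}. It gives a number $P_{\max}$, depending only on $\epsilon$ and $\Mbar$, with this property. Under \eqref{eq:gap}, RecGreedy$(\epsilon)$ returns $G$ whenever the plug-in estimates of all $H(v_+|v,P)$ with $|P|\le P_{\max}$ have error below $\epsilon/4$.

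By uniform continuity of entropy, it suffices that $n^{O(1)}$ empirical frequencies have error at most $3\delta$, for a constant $\delta>0$. Each frequency is the time average of an indicator $f_t$ of boundedly many variables $Y_u(t-r)$ with $0\le r\le d$.

By \eqref{eq:local} or Lemma~\ref{lem:critup}, there is a constant $\tau$ such that $\E[f_t\mid\F_{t-\tau}]$ is always within $\delta$ of the stationary probability. Along each residue class modulo $\tau$, the terms $f_t-\E[f_t\mid\F_{t-\tau}]$ are bounded martingale differences. The first $\tau$ terms change the average by at most $\delta$ once $T$ exceeds a constant. By Azuma's inequality, the error exceeds $3\delta$ with probability at most $2\tau e^{-\Omega(\delta^2T/\tau)}$. A union bound completes the proof.
\end{proof}

\subsection{Detailed Proofs}
\label{sec:detailed}
Inequality \eqref{eq:crit} alone gives $\E|D_v(t)|=O(1/t)$. The faster decay comes from \eqref{eq:mean}, which forces disagreements of both signs. These cancel when they are averaged.

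\begin{lemma}
\label{lem:cancel}
Let $D_u$ be finitely many independent variables with $|D_u|\in\{0\}\cup[b,1]$. Suppose that numbers $m_u\in[0,1]$ satisfy $\E|D_u|\le\Gamma(m_u)$ and $|\E D_u|\le(1-4c_0)m_u$. Let $a_u\ge0$ with $\sum_ua_u\le1$, and put $m=\sum_ua_um_u$. Then
\[
\E\,\Gamma\Big(\sum_ua_uD_u\Big)\le m-c_1m^{3/2},\qquad c_1=bc_0^3/128 .
\]
\end{lemma}

\begin{proof}
Assume $m>0$ and put $\varepsilon=\sqrt m/2$. Call $a_um_u$ the mass of $u$. Call $u$ \emph{heavy} if $a_u>\varepsilon$ or $m_u>\varepsilon$, and \emph{light} otherwise. A heavy index satisfies
\[
\E\,\Gamma(a_uD_u)\le a_um_u(1-c_0b\varepsilon).
\]
When $a_u>\varepsilon$ this follows from $D_u^2\ge b|D_u|$, and when $m_u>\varepsilon$ it follows from $\E|D_u|\le\Gamma(m_u)$. If the heavy indices have total mass at least $m/2$, subadditivity finishes the proof.

Otherwise the light indices have total mass more than $m/2$, and each has mass at most $m/4$. Split them into sets $A,B$ with masses $m_A,m_B\ge m/8$. Let $S_A,S_B$ be the corresponding parts of $\sum_ua_uD_u$. Since $\Gamma(s)\le|s|$, it suffices to show
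\[
\E|S_A+S_B|\le m_A+m_B-c_1m^{3/2}.
\]
This is immediate if $\E|S_A|\le(1-2c_0)m_A$ or $\E|S_B|\le(1-2c_0)m_B$. In the remaining case, the hypothesis on the means gives $\E S_A^+\ge c_0m_A$ and $\E S_B^-\ge c_0m_B$ for the positive and negative parts.

By independence, $\E S_A^2\le\varepsilon m_A+m_A^2\le2\sqrt m\,m_A$. Put $\tau=\sqrt m/c_0$. Since $x\wedge\tau\ge x-x^2/(4\tau)$,
\[
\E[S_A^+\wedge\tau]\ge c_0m_A/2\ge c_0m/16 ,
\]
and likewise $\E[S_B^-\wedge\tau]\ge c_0m/16$. For real $x,y$,
\[
|x+y|\le|x|+|y|-2(x^+\wedge y^-)\le|x|+|y|-\tfrac2\tau(x^+\wedge\tau)(y^-\wedge\tau).
\]
As $S_A$ and $S_B$ are independent, the saving is at least $\frac2\tau(c_0m/16)^2=c_0^3m^{3/2}/128$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critup}]
\emph{Decay at one node.} Put $\sigma(t)=\max_v\E\,\Gamma(S_v(t))$. By \eqref{eq:crit}, $\E|D_v(t+1)|\le\sigma(t)$.

Given $\F_{t-1}$, the variables $D_u(t)$ satisfy the hypotheses of Lemma~\ref{lem:cancel} with $m_u=\Gamma(S_u(t-1))$. Indeed, \eqref{eq:crit} bounds their absolute means by $m_u-c_0S_u(t-1)^2\le\Gamma(m_u)$. Also \eqref{eq:mean} bounds the moduli of their means by $\alpha m_u/(1-c_0)\le(1-4c_0)m_u$.

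Let $t\ge d$, and split $S_v(t)$ into its $d$ parts with a fixed lag $r$. Apply Lemma~\ref{lem:cancel} to each part given $\F_{t-r-1}$. Subadditivity and Jensen's inequality give
\[
\E\,\Gamma(S_v(t))\le\sum_{r}\big(w_r-c_1w_r^{3/2}\big),\qquad w_r=\sum_ua^{(r)}_{uv}\,\E\,\Gamma(S_u(t-r-1)).
\]
The right side is at most $\varphi(\sum_rw_r)$, where $\varphi(w)=w-c_1w^{3/2}/\sqrt d$ is increasing on $[0,1]$. Hence $\sigma(t)\le\varphi(\max_{1\le r\le d}\sigma(t-r))$. Since $\varphi(w)^{-1/2}\ge w^{-1/2}+c_1/(2\sqrt d)$, induction gives
\[
\sigma(t)\le\Big(1+\frac{c_1\lfloor t/d\rfloor}{2\sqrt d}\Big)^{-2}.
\]
This proves the first claim.

\emph{Extinction of all disagreements.} A union bound would now give $O(n/t^2)$. We gain another factor $t$ by a Laplace transform argument modeled on Kolmogorov's estimate for critical branching. Put $c_2=c_0b/4$ and $\psi(\lambda)=\lambda-c_2\lambda^2/(1+\lambda)$. We claim that for $\lambda\ge0$,
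\begin{equation}
\label{eq:laplace}
\E\big[e^{-\lambda|D_v(t+1)|}\mid\F_t\big]\ge e^{-\psi(\lambda)s},\qquad s=|S_v(t)| .
\end{equation}
We may take $\lambda>0$. If $s\ge b/4$, then Jensen's inequality and \eqref{eq:crit} give the lower bound $e^{-\lambda(1-c_2)s}$, which suffices.

If $s<b/4$, put $\omega=(1-e^{-\lambda b})/b$. By concavity, $1-e^{-\lambda x}\le\omega x$ for $x\in\{0\}\cup[b,1]$. So the left side of \eqref{eq:laplace} is at least $1-\omega s\ge\exp(-s/(\omega^{-1}-s))$. The inequality $1/(1-e^{-x})\ge1/x+1/2$ gives $\omega^{-1}-s\ge1/\lambda+b/4$. Finally, $\lambda/(1+b\lambda/4)\le\psi(\lambda)$. This proves \eqref{eq:laplace}.

Let $t\ge2d$ be a multiple of $d$. We define forms $\Phi_j=\sum_{v}\sum_{r<d}\lambda^{(j)}_{v,r}|D_v(j-r)|$ backwards from $j=2t$, where all coefficients equal $1$. To obtain $\Phi_{j-1}$ from $\Phi_j$, replace each term $\lambda|D_v(j)|$ by
\[
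\psi(\lambda)\sum_{u,r}a^{(r)}_{uv}|D_u(j-1-r)|
\]
and collect terms. By \eqref{eq:laplace} and conditional independence, $\E e^{-\Phi_j}\ge\E e^{-\Phi_{j-1}}$.

Each replacement lowers the sum of the coefficients by $\lambda-\psi(\lambda)$, which is increasing and convex in $\lambda$. During $d$ consecutive steps, each of the $nd$ original terms is replaced, and its coefficient can only grow until that happens. By Jensen's inequality, $d$ steps therefore take the average coefficient from $\bar\lambda$ to at most $\psi(\bar\lambda)$.

On $(0,1]$ we have $1/\psi(\lambda)\ge1/\lambda+c_2/2$. So the coefficients of $\Phi_t$ sum to $O(n/t)$. If the two copies differ at time $2t$, then $\Phi_{2t}\ge b$. Using the first claim,
\[
(1-e^{-b})\,\prob(\text{the copies differ at time }2t)\le1-\E e^{-\Phi_{2t}}\le1-\E e^{-\Phi_t}\le\E\Phi_t=O(n/t^3).
\]
The coupling inequality and the monotonicity of $\dist$ give the second claim.
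\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critlow}]
We place relays on a de Bruijn graph. Let $V=[k]^3$. Define the \emph{blocks} $B_{hi}=[k]\times\{h\}\times\{i\}$, and let $U_i=\bigcup_hB_{hi}$. The node $v=(h,i,j)$ is a relay reading $B_{hi}$, and it lies in the block $B(v)=B_{ij}$. For $A\subseteq V$, let $e_A(t)$ be the average of $2Y_u(t)-1$ over $u\in A$. The node $(h,i,j)$ then has $2X(t+1)-1=\alpha e_{B_{hi}}(t)$.

The states in which all nodes are pure form a closed set, so $\pi$ is supported on them. Start with ties at the $k$ nodes $(i,i,i)$ and all other nodes pure. Since $k$ is odd, we can choose the pure values so that $e_{B_{ii}}(0)=e_{U_i}(0)=0$ for all $i$. Let $R_t$ be the number of ties and $I_t\ge R_t$ the number of impure nodes. We show that $\prob(R_t>0)>1/2$ by the second moment method. Throughout, $t\le k$.

\emph{Second moment.} By \eqref{eq:tie}, a node is impure with conditional probability at most $1/k$. This probability is zero unless the block it reads contains an impure node. Each block is read by $k$ nodes, so the conditional mean and variance of $I_{t+1}$ are at most $I_t$. Thus
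\begin{equation}
\label{eq:second}
\E I_t\le k,\qquad\E I_t^2\le k^2+tk\le 2k^2 .
\end{equation}

\emph{First moment.} Suppose that a tie $v$ is the only impure node in its block. The $k$ readers of that block have rate $2/k$. By \eqref{eq:tie}, the expected number of ties among them is at least $e^{-2/k}(1-e_{B(v)}^2)\ge1-2/k-e_{B(v)}^2$. Hence
\begin{equation}
\label{eq:first}
\E R_{t+1}\ge\E R_t-\E J_t-2-Q_t ,
\end{equation}
where $J_t$ counts ordered pairs of distinct impure nodes in a common block, and $Q_t=\E\sum_{v\text{ tie at time }t}e_{B(v)}(t)^2$.

\emph{Bound on $J_t$.} Let $I_t(i)$ be the number of impure nodes in $U_i$. Two nodes $(h,i,j)$ and $(h',i,j)$ read different blocks of $U_i$. There are $k$ choices of $j$, and both nodes are impure with probability at most $k^{-2}$. So
\[
\E[J_{t+1}\mid\F_t]\le\frac1k\sum_iI_t(i)(I_t(i)-1).
\]
In particular $J_1=0$, and clearly $J_0=0$. Each block is read by exactly one node of $U_i$. So, given $\F_{t-1}$, the count $I_t(i)$ is a sum of independent indicators with total mean at most $I_{t-1}/k$. Its second factorial moment is at most $I_{t-1}^2/k^2$. By \eqref{eq:second}, $\E J_{t+1}\le2$.

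\emph{Bound on $Q_t$.} Given $\F_t$, the variable $e_{U_i}(t+1)$ has mean $\frac\alpha k\sum_{j}e_{U_j}(t)$ and variance at most $k^{-2}$. By induction,
\[
\E\,e_{U_i}(t)^2\le\frac1{(1-\alpha^2)k^2}.
\]
Let $t\ge1$ and $v=(h,i,j)$. Given $\F_{t-1}$, the variable $e_{B(v)}(t)$ is an average of $k$ independent terms in $[-1,1]$, and its mean is $\alpha e_{U_i}(t-1)$. Conditioning also on $v$ being a tie moves this mean by at most $1/k$. The conditional second moment is therefore at most $2e_{U_i}(t-1)^2+2/k$.

There are $k^2$ nodes with middle coordinate $i$, and each is a tie with conditional probability at most $1/k$. Hence
\[
Q_t\le\frac2k\,\E R_t+2k\sum_i\E\,e_{U_i}(t-1)^2\le2+\frac2{1-\alpha^2}.
\]
Also $Q_0=0$.

Now \eqref{eq:first} gives $\E R_t\ge k-8t/(1-\alpha^2)$. For $t\le(1-\alpha^2)k/32$, the Cauchy--Schwarz inequality and \eqref{eq:second} yield
\[
\prob(R_t>0)\ge\frac{(3k/4)^2}{33k^2/32}=\frac6{11}.\qedhere
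\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Take $k$ and $p_*$ from Lemma~\ref{lem:amp}, with $\kappa/k\le\mu_0$. Choose $r_0\ge1$ with $(1-p_*)^{r_0}\le\eta/2$.

\emph{Ideal network.} The nodes of a cell $c$ form $r_0$ disjoint complete $k$-ary trees, of a height $J\ge1$ chosen below. The roots of these trees are the roots of $c$, and all inner nodes are relays. Each leaf is an ideal node that reads all roots of the input cells of $c$. It thus has at most $qr_0$ inputs, with values in the finite set $\chi$.

Give the leaves of $c$ a common vector of positive rational weights for which different input vectors have different averages. This only requires avoiding finitely many hyperplanes. The hidden opinion of a leaf at time $t+1$ then takes finitely many values, and it determines $f_c(\xi(t))$. Let $\mathcal X$ be the set of values at which $f_c=1$. Give the leaves the $L$-Lipschitz rate function
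\[
\mu(x)=\Big(\mu_1-L\min_{x'\in\mathcal X}|x-x'|\Big)_+ ,
\]
with $\mu\equiv0$ if $\mathcal X$ is empty. Choose a rational $\mu_1\in(0,\frac\kappa{2k}]$ so small that $\mu$ vanishes at the other possible values.

There are finitely many Boolean functions of at most $q$ bits and finitely many input vectors. So one $\mu_1$ serves all cases. For the same reason, one height $J$ gives $p_J\ge p_*$ in Lemma~\ref{lem:amp} for all the resulting leaf laws $K(x,\mu_1)$. Put $\Delta=J+1$.

Condition on the history up to time $t$, and examine the nodes of height $j$ at time $t+j+1$. If $f_c(\xi(t))=0$, they are all pure. If $f_c(\xi(t))=1$, the $r_0$ roots are independent, and each is a tie with probability at least $p_*$. So the ideal network has fault probability at most $\eta/2$.

\emph{Regular network.} Let $n_0$ be the number of nodes in a cell. Choose a rational $\zeta\in(0,\mu_0/2]$ with $n_0(L+\Mbar+2)\zeta\le\eta/2$. At every node, multiply the weights by $1-\zeta$, add a self-weight $\zeta$ at lag $0$, and add $\zeta$ to the rate function. Set $\beta=1-\zeta$ and $Z_v\sim\text{Bernoulli}(1/2)$. The result is $\mu_0$-regular.

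For given inputs, these changes move a hidden opinion by at most $\zeta$ and a rate by at most $(L+1)\zeta$. Coupling the counts and then the bits, the conditional law of a published fraction moves by at most $(L+\Mbar+2)\zeta$ in total variation, whatever the history. Couple the examined variables of a cell with their ideal versions, one height at a time. They all agree except with probability $\eta/2$. This gives the probability bounds in (i) and (ii).

By induction on height and time, the values of a node of height $j$ up to time $t+j+1$ depend only on the history up to time $t$ and on fresh randomness within its own cell. This gives the independence in (i).

The in-degrees are at most $\max\{k,qr_0\}+1$. If each cell is read by at most $q$ cells, the out-degrees are at most $qn_0+1$. The network is assembled from a fixed finite list of cell types, whose parameters are rational when $\alpha$ and $L$ are. It can therefore be written down in polynomial time.
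\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Opinion-dependent activity has no effect on the mean opinions, but it decides whether the network reaches equilibrium quickly. The worst-case mixing time passes from $\log n$ through $n^{1/3}$ to $e^{\Theta(n)}$ at $\alpha L=4$, and stationary variances become intractable beyond the same point.

These are worst-case statements. Our slow networks use rapidly oscillating rate functions and small private fluctuations. We have not determined the threshold for monotone rate functions, or for fluctuations with a fixed smooth density. Slow mixing also does not imply that the graph is hard to learn. It shows that a general learning guarantee beyond $\alpha L=4$ cannot be based on a bound for the mixing time.

\end{document}
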